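# A min-max proof of the total variation error bounds for convex approximations of mixed-integer CVaR recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage recourse models with integer second-stage variables and conditional value-at-risk are non-convex in general. Van Beesten and Romeijnders introduced two convex approximations of these models and bounded their errors in terms of the total variations of the conditional densities of the random right-hand side. We give a short, self-contained proof of their theorem under the same assumptions: complete and sufficiently expensive recourse, an integer recourse matrix, integrable data, finitely many cost vectors, and a continuously distributed right-hand side that is independent of the other data. The proof uses an elementary min-max formula for the second-stage value function and a translation inequality for densities. It treats both approximations at once and gives one explicit constant for both.

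**Keywords** Stochastic programming · Conditional value-at-risk · Mixed-integer recourse · Convex approximations · Total variation

**Mathematics Subject Classification** 90C11 · 90C15 · 90C59

## 1 Introduction

In a two-stage recourse model, a decision is taken before some random data are observed, and a corrective action is chosen afterwards. A risk-averse decision maker may judge the cost of this action by its conditional value-at-risk (CVaR) as well as by its mean. If the corrective action involves integer variables, then the objective is usually not convex. One remedy is to optimize a convex approximation instead, which requires a bound on the approximation error.

Van Beesten and Romeijnders [12] define two approximations of the CVaR recourse function, the *shifted LP-relaxation approximation* and the *generalized α-approximation*. Their main theorem [12, Theorem 1] bounds both errors, uniformly in the first-stage decision, by a constant times the total variation of the density of the right-hand side. It applies to models with complete and sufficiently expensive recourse, an integer recourse matrix, integrable data, finitely many cost vectors, and a right-hand side that is independent of the other data. Its proof builds on a substantial theory for risk-neutral models [10,11].

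The contribution of this paper is a direct proof of that theorem. We write the second-stage value function as a minimum, over a compact set, of a maximum of finitely many affine functions. The CVaR threshold is one more affine function, with slope zero. Both approximations arise by interchanging the minimum and the maximum, and then averaging or shifting the inner minima, which are periodic. On a period cube where one slope dominates, these changes do not affect the mean value. A single translation inequality turns this observation into the error bound. No earlier result on mixed-integer value functions or on expectations of periodic functions is needed.

Section 2 states the model and reviews the earlier proof and related work. Section 3 contains the new proof, and Sect. 4 concludes.

## 2 Problem formulation and literature review

### 2.1 Problem formulation

Let $Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$ and $n:=n_2+n_3$, and let $W$ be an $m\times n$ matrix. For a row vector $q$, define

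$$v_q(s):=\min_y\{qy\mid Wy=s,\ y\in Y\},\qquad s\in\mathbb R^m .$$

Given random data $\xi=(q,T,h)$, the second-stage cost of a first-stage decision $x\in\mathbb R^{n_1}$ is $v_q(h-Tx)$. For $\beta\in(0,1)$, the *CVaR recourse function* is the $\beta$-CVaR of this cost. In the form of Rockafellar and Uryasev [9], it is defined by

$$R^\beta(x):=\min_{\zeta\in\mathbb R}\Big\{\zeta+\tfrac1{1-\beta}\,\mathbb E_\xi\big[v^\zeta(\xi,x)\big]\Big\},\qquad v^\zeta(\xi,x):=\big(v_q(h-Tx)-\zeta\big)^+ . \tag{1}$$

A mean-CVaR recourse model minimizes the first-stage cost plus a weighted average of $R^\beta(x)$ and $Q(x):=\mathbb E_\xi[v_q(h-Tx)]$. We work in the setting of [12].

**Assumption 1** The model has the following properties.

(a) The recourse is complete and sufficiently expensive: $v_q(s)$ is finite for all $s\in\mathbb R^m$ and all $q$ in the support $\Xi^q$ of the cost vector.

(b) All entries of $\xi$ are integrable.

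(c) The entries of $W$ are integers.

(d) The set $\Xi^q$ is finite, and $h$ has a density $f$.

(e) The vector $h$ is independent of $(q,T)$.

In [12], condition (a) is written for the right-hand sides $h-Tx$. This is the same requirement, because the theorem there includes densities with full support.

### 2.2 Total variation

For a vector $t\in\mathbb R^m$, let $t_{-i}$ be $t$ without its $i$th entry. Let $f_{-i}$ be the marginal density of $h_{-i}$. Put $f_i(t_i|t_{-i}):=f(t)/f_{-i}(t_{-i})$ if the denominator is positive, and $f_i(t_i|t_{-i}):=0$ otherwise.

**Definition 1** The *total variation* $|\Delta|\varphi$ of $\varphi:\mathbb R\to\mathbb R$ is the supremum of $\sum_j|\varphi(z_{j+1})-\varphi(z_j)|$ over all finite increasing sequences $(z_j)$. The class $\mathscr H^m$ consists of the densities $f$ for which every $f_i(\cdot|t_{-i})$ has finite total variation. For $f\in\mathscr H^m$ we write

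$$V(f):=\sum_{i=1}^m\mathbb E_{h_{-i}}\big[|\Delta|f_i(\cdot|h_{-i})\big].$$

### 2.3 Error bounds in the literature

For general risk-neutral models, the shifted LP-relaxation approximation is due to Romeijnders et al. [10], and the generalized α-approximation to van der Laan and Romeijnders [14]. The CVaR versions are due to [12], where the error bound is proved in five steps:

1. The value function is the sum of a linear and a periodic function deep inside each cone of a basis decomposition [15], by [10, Theorem 2.9].
2. The pointwise error is bounded, by proximity theorems [3,4] and a case analysis in $\zeta$ [12, Lemma 1].
3. Shifted cones are constructed on which the value function and its approximation use the same basis [12, Lemma 2].
4. These cones are split according to $\zeta$, and the remainder of the space is covered by hyperslices, that is, regions between parallel hyperplanes [12, Proposition 2].
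5. The resulting pieces are estimated with Theorems 4.6 and 4.13 of [10], building on the bounds for periodic functions in [11].

We know of no simpler proof in the literature. The later paper [13] follows the same route to treat general distributions of $q$ in the risk-neutral case. Kryeziu [7] bounds expected errors on bounded boxes, either under a centering condition along coordinate lines or with an additional defect term.

From [10,12] we keep the principle that errors cancel outside a few hyperslices, and from [12] the reduction to a fixed $\zeta$. Our tools also have classical roots. Reducing variables modulo a basis determinant goes back to Gomory [5], and Lemma 1 below is an elementary relative of the closed-form representations of value functions studied by Blair [2]. See Ligthart [8] for deeper results on integer value functions restricted to residue classes. The translation inequality in Lemma 2 is standard for functions of bounded variation [1]. Smoothing by a uniform variable on one period appears for simple integer recourse in [6]. What we add is the common representation in Proposition 1 and the short argument that it permits.

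## 3 General two-stage mixed-integer CVaR recourse models

We first derive the min-max formula, then express both approximations in its terms, and finally prove the error bounds. Until Theorem 1 we fix $q\in\Xi^q$ and mostly suppress it in the notation.

### 3.1 A min-max representation of $v_q$

A basis $B^k$ is a nonsingular $m\times m$ column submatrix of $W$. Its dual vector, reduced costs and cone are

$$\lambda^k:=q_{B^k}(B^k)^{-1},\qquad \bar q^k:=q-\lambda^kW,\qquad \Lambda^k:=\{s\mid (B^k)^{-1}s\ge0\}.$$

The basic entries of $\bar q^k$ are zero, and $qy=\lambda^ks+\bar q^ky$ whenever $Wy=s$. The basis is *dual feasible* if $\bar q^k\ge0$.

Let $B^k$, $k\in K^q$, be any family of dual feasible bases whose cones cover $\mathbb R^m$. The family used in [12] is one example. The family of all dual feasible bases is another, since under Assumption 1 the LP-relaxation is feasible and bounded for every right-hand side.

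Let $Y^k\supseteq Y$ be obtained from $Y$ by dropping the sign constraints on the basic variables of $B^k$. The approximations are built from the Gomory relaxations

$$\psi^k(s):=\inf_y\{\bar q^ky\mid Wy=s,\ y\in Y^k\}.$$

Adding an integer vector to the basic variables preserves both $Y^k$ and $\bar q^ky$. Hence $\psi^k$ is periodic with respect to the lattice $B^k\mathbb Z^m$. By Cramer's rule, this lattice contains $p_k\mathbb Z^m$, where $p_k:=|\det B^k|$. Let $p$ be the least common multiple of the $p_k$, and define

$$Y(s):=\{y\in Y\cap[0,p]^n\mid s-Wy\in p\mathbb Z^m\}.$$

This set is compact and depends only on $s$ modulo $p\mathbb Z^m$.

**Lemma 1** *Under Assumption 1, for every $s\in\mathbb R^m$ the set $Y(s)$ is nonempty, and*

$$v_q(s)=\min_{y\in Y(s)}\max_{k\in K^q}\{\lambda^ks+\bar q^ky\},\qquad\psi^k(s)=\min_{y\in Y(s)}\bar q^ky\quad(k\in K^q). \tag{2}$$

*Proof* Suppose that $y\in Y^k$ and $Wy=s$. Since $W$ is integer, the componentwise remainder $y':=y-p\lfloor y/p\rfloor$ belongs to $Y(s)$. No nonbasic variable has increased, so $\bar q^ky\ge\bar q^ky'$. This proves "$\ge$" for $\psi^k$. If $y\in Y$, then it applies to every $k$ and gives $qy\ge\max_k\{\lambda^ks+\bar q^ky'\}$. This proves "$\ge$" for $v_q$. Such a $y$ exists by Assumption 1(a), so $Y(s)\neq\emptyset$.

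Conversely, let $y\in Y(s)$ and $k\in K^q$. Add the integer vector $(B^k)^{-1}(s-Wy)$ to the basic variables of $y$. The result $y''\in Y^k$ satisfies $Wy''=s$ and $\bar q^ky''=\bar q^ky$, which proves "$\le$" for $\psi^k$. If we choose $k$ with $s-Wy\in\Lambda^k$, then $y''\in Y$, so $v_q(s)\le qy''=\lambda^ks+\bar q^ky$. This proves "$\le$" for $v_q$. □

The map $s\mapsto Y(s)$ has a closed graph and takes its values in a fixed compact set. Thus the minima over $Y(s)$ in this paper are lower semicontinuous in $s$, and in particular Borel. By (2), $v_q$ grows at most linearly, so the expectation in (1) is finite.

**Remark 1** In [12, Proposition 1], $\psi^k$ is specified as a $B^k\mathbb Z^m$-periodic function that equals $v_q(s)-\lambda^ks$ for all $s\in\Lambda^k$ far enough from the boundary. At most one function does so, since every point has a lattice translate that deep in $\Lambda^k$. Our $\psi^k$ is that function. Indeed, for sufficiently deep $s$ we have $s-Wy\in\Lambda^k$ for all $y\in Y(s)$, so the proof above gives $v_q(s)\le\lambda^ks+\psi^k(s)$, and (2) gives the reverse inequality. This remark serves only to match the definitions. △

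### 3.2 A common form for $v^\zeta$ and its convex approximations

We recall the approximations from [12, Definitions 7 and 8].

**Definition 2** Let $\Gamma^k_\zeta$ be the mean over $[0,p_k]^m$ of $\psi^k$ if $q_{B^k}\ne0$, and of $\zeta+(\psi^k-\zeta)^+$ if $q_{B^k}=0$. For $\alpha\in\mathbb R^m$, put

$$\hat v^\zeta(\xi,x):=\Big(\max_{k\in K^q}\big\{\lambda^k(h-Tx)+\Gamma^k_\zeta\big\}-\zeta\Big)^+,$$

$$\tilde v^\zeta_\alpha(\xi,x):=\Big(\max_{k\in K^q}\big\{\lambda^k(h-Tx)+\psi^k(h-\alpha)\big\}-\zeta\Big)^+ .$$

The *shifted LP-relaxation approximation* $\hat R^\beta$ and the *generalized α-approximation* $\tilde R^\beta_\alpha$ are given by (1) with $v^\zeta$ replaced by $\hat v^\zeta$ and $\tilde v^\zeta_\alpha$, respectively.

Fix $\zeta\in\mathbb R$. Since $\zeta+(a-\zeta)^+=\max\{a,\zeta\}$, the threshold adds one affine function of slope zero to the maximum in (2). We collect the terms of that maximum by slope. Let $L:=\{\lambda^k\mid k\in K^q\}\cup\{0\}$ be the set of distinct slopes, and for $\lambda\in L$ define the intercept

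$$c_\lambda(y):=\begin{cases}(q-\lambda W)y,&\text{if }\lambda\ne0,\\ \max\{qy,\zeta\},&\text{if }\lambda=0\text{ and some }\lambda^k\text{ is zero},\\ \zeta,&\text{if }\lambda=0\text{ and no }\lambda^k\text{ is zero}.\end{cases}$$

The function $\chi_\lambda(s):=\min_{y\in Y(s)}c_\lambda(y)$ is $p\mathbb Z^m$-periodic. It therefore has the same mean $\bar\chi_\lambda$ over every translate of $[0,p]^m$.

Put $b_\lambda:=c_\lambda(0)$ and $r:=p\max_k\|\bar q^k\|_1$. On $[0,p]^n$ we have $0\le\bar q^ky\le r$, and $\bar q^k=q$ if $\lambda^k=0$. Hence

$$c_\lambda(y),\ \chi_\lambda(s),\ \bar\chi_\lambda\ \in\ [b_\lambda,b_\lambda+r]\qquad\text{for all }\lambda\in L,\ y\in[0,p]^n,\ s\in\mathbb R^m. \tag{3}$$

Note that $L$, $p$ and $r$ do not depend on $\zeta$.

**Proposition 1** *Under Assumption 1, with $s:=h-Tx$ and $u:=Tx-\alpha$, we have*

$$\begin{aligned}\zeta+v^\zeta(\xi,x)&=F(s):=\min_{y\in Y(s)}\max_{\lambda\in L}\{\lambda s+c_\lambda(y)\},\\ \zeta+\hat v^\zeta(\xi,x)&=\hat F(s):=\max_{\lambda\in L}\{\lambda s+\bar\chi_\lambda\},\\ \zeta+\tilde v^\zeta_\alpha(\xi,x)&=\tilde F(s):=\max_{\lambda\in L}\{\lambda s+\chi_\lambda(s+u)\}.\end{aligned}$$

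*Proof* Taking the maximum with $\zeta$ commutes with minimizing over $y$, so the first identity follows from (2). For the same reason, (2) shows that $\chi_{\lambda^k}=\psi^k$ if $\lambda^k\ne0$, and $\chi_{\lambda^k}=\max\{\psi^k,\zeta\}$ if $\lambda^k=0$. Since $\lambda^k=0$ exactly when $q_{B^k}=0$, and the period $p_k$ divides $p$, we obtain $\bar\chi_{\lambda^k}=\Gamma^k_\zeta$ in both cases. Finally, $\chi_0\ge\zeta$, with equality if no $\lambda^k$ is zero. Substituting these facts into Definition 2 gives the other two identities. □

### 3.3 Total variation error bounds

The density enters the proof only through the next lemma, whose second part is a special case of the first.

**Lemma 2** *Let $h$ have density $f\in\mathscr H^m$ with $V(f)<\infty$, and let $S:=h-z$ for a fixed $z\in\mathbb R^m$.*

(i) *For every Borel function $g$ with $|g|\le M$ and every $a\in\mathbb R^m$,*
$$\big|\mathbb E[g(S)]-\mathbb E[g(S+a)]\big|\le M\|a\|_\infty V(f).$$

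(ii) *For every row vector $w\ne0$, every $b\in\mathbb R$ and every $\delta>0$,*
$$\mathbb P\{|wS+b|<\delta\}\le\delta\,V(f)/\|w\|_1 .$$

*Proof* For $\varphi:\mathbb R\to\mathbb R$ of finite total variation and $\tau>0$,

$$\int_{\mathbb R}|\varphi(t+\tau)-\varphi(t)|\,dt=\int_0^\tau\sum_{j\in\mathbb Z}\big|\varphi(t+(j+1)\tau)-\varphi(t+j\tau)\big|\,dt\le\tau\,|\Delta|\varphi .$$

Apply this to $f_i(\cdot|t_{-i})$ and integrate against $f_{-i}(t_{-i})$. It follows that a shift by $a_i$ in coordinate $i$ changes $f$ by at most $|a_i|\,\mathbb E_{h_{-i}}[|\Delta|f_i(\cdot|h_{-i})]$ in the $L^1$-norm. Shifting one coordinate at a time gives $\int|f(t)-f(t-a)|\,dt\le\|a\|_\infty V(f)$, which implies (i).

For (ii), take $g(s):=\mathbf 1\{ws+b<\delta\}-\frac12$ and $a_i:=2\delta\operatorname{sgn}(w_i)/\|w\|_1$. Then $wa=2\delta$, so $\mathbb E[g(S)]-\mathbb E[g(S+a)]=\mathbb P\{-\delta\le wS+b<\delta\}$. Now apply (i) with $M=\frac12$. □

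We can now prove [12, Theorem 1]. We average the error over a period cube and show that this average vanishes unless two slopes nearly tie.

**Theorem 1** *Suppose that Assumption 1 holds. For each $q\in\Xi^q$, with the corresponding $L$, $p$ and $r$, let*

$$C^q:=\frac{rp}2+r\sum_{\{\lambda,\mu\}}\Big(\frac p2+\frac r{\|\lambda-\mu\|_1}\Big),$$

*where the sum is over the unordered pairs of distinct elements of $L$. Let $C$ be any positive number with $C\ge\mathbb E_q[C^q]$. Then, for all $f\in\mathscr H^m$, $\beta\in(0,1)$, $\alpha\in\mathbb R^m$ and $x\in\mathbb R^{n_1}$,*

$$\max\Big\{|R^\beta(x)-\hat R^\beta(x)|,\ |R^\beta(x)-\tilde R^\beta_\alpha(x)|\Big\}\le\frac C{1-\beta}\sum_{i=1}^m\mathbb E_{h_{-i}}\big[|\Delta|f_i(\cdot|h_{-i})\big].$$

*Proof* We may assume that $V(f)<\infty$. Fix $q$, $T$, $x$ and $\zeta$, put $S:=h-Tx$, and let $e$ be either $F-\hat F$ or $F-\tilde F$. By (3), each of $F(s)$, $\hat F(s)$ and $\tilde F(s)$ exceeds $\max_{\lambda\in L}\{\lambda s+b_\lambda\}$ by an amount in $[0,r]$. Hence $|e|\le r$.

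Let $U$ be uniform on $D:=[-p/2,p/2]^m$ and independent of $S$, and put $\bar e(s):=\mathbb E[e(s+U)]$. Applying Lemma 2(i) conditionally on $U$ gives

$$\big|\mathbb E[e(S)]-\mathbb E[\bar e(S)]\big|\le\frac{rp}2\,V(f). \tag{4}$$

Let $N$ be the set of all $s$ such that, for some distinct $\lambda,\mu\in L$,

$$\big|(\lambda-\mu)s+b_\lambda-b_\mu\big|<r+\tfrac p2\|\lambda-\mu\|_1 .$$

Suppose that $s\notin N$, and let $\lambda\in L$ maximize $\lambda s+b_\lambda$. Then

$$\lambda t+b_\lambda\ge\mu t+b_\mu+r\qquad\text{for all }t\in s+D\text{ and }\mu\in L\setminus\{\lambda\}.$$

By (3), this $\lambda$ attains all three maxima in Proposition 1 at every $t\in s+D$, and it does so for every $y\in Y(t)$. Thus, on $s+D$,

$$F(t)=\lambda t+\chi_\lambda(t),\qquad\hat F(t)=\lambda t+\bar\chi_\lambda,\qquad\tilde F(t)=\lambda t+\chi_\lambda(t+u).$$

These three functions have the same mean over $s+D$, so $\bar e(s)=0$. Since $|\bar e|\le r$ everywhere, Lemma 2(ii) yields

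$$\big|\mathbb E[\bar e(S)]\big|\le r\,\mathbb P\{S\in N\}\le r\sum_{\{\lambda,\mu\}}\Big(\frac p2+\frac r{\|\lambda-\mu\|_1}\Big)V(f). \tag{5}$$

By (4) and (5), $|\mathbb E[e(S)]|\le C^qV(f)$. Since $h$ is independent of $(q,T)$, we may take the expectation over $(q,T)$. By Proposition 1, this gives

$$\big|\mathbb E_\xi[v^\zeta(\xi,x)-\hat v^\zeta(\xi,x)]\big|\le CV(f),\qquad\big|\mathbb E_\xi[v^\zeta(\xi,x)-\tilde v^\zeta_\alpha(\xi,x)]\big|\le CV(f) \tag{6}$$

for every $\zeta\in\mathbb R$. Each approximation therefore changes the objective in (1) by at most $CV(f)/(1-\beta)$, uniformly in $\zeta$, and changes its infimum by no more than that. □

**Remark 2** The risk-neutral bounds of [10,14] follow too, under Assumption 1. For $\zeta\le0$, the constant $\Gamma^k_\zeta$ equals the mean $\Gamma^k$ of $\psi^k$. Let $\zeta\to-\infty$ in (6), using $|e|\le r$ and dominated convergence. Then both

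$$\mathbb E_\xi\Big[\max_k\{\lambda^k(h-Tx)+\Gamma^k\}\Big]\quad\text{and}\quad\mathbb E_\xi\Big[\max_k\{\lambda^k(h-Tx)+\psi^k(h-\alpha)\}\Big]$$

lie within $CV(f)$ of $Q(x)$. For $\rho\in[0,1]$, the corresponding approximations of the mean-CVaR recourse function $(1-\rho)Q+\rho R^\beta$ thus have error at most $\big(1-\rho+\frac\rho{1-\beta}\big)CV(f)$. △

## 4 Summary and conclusions

We proved the general error bounds of van Beesten and Romeijnders [12, Theorem 1], for the same two approximations and under the same assumptions, from two elementary lemmas. The min-max formula holds at every right-hand side, so the proof needs no asymptotic periodicity theorem, proximity theorem or construction of shifted cones. Averaging over a period cube removes the need to integrate periodic functions over polyhedra. The inequality that justifies the averaging also bounds the probability of the exceptional set.

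Collecting terms by slope makes the uniformity in $\zeta$ immediate, since $\zeta$ affects the positions of the hyperslices that form $N$ but not their widths. It also explains the special definition of $\Gamma^k_\zeta$ for $q_{B^k}=0$. Two terms of equal slope may nearly tie everywhere, so they must be merged before averaging.

The constant in Theorem 1 is explicit but not sharp. For one-dimensional simple integer recourse with unit cost, we have $p=r=1$ and $L=\{0,1\}$, so $C^q=2$. The specialized analysis of totally unimodular models in [12, Sect. 4], which we have not reproved, gives $1/16$ and $1/8$ for the two approximations. It would be of interest to know whether the min-max form also leads to sharper constants for such structured models.

## References

1. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
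2. Blair, C.E.: A closed-form representation of mixed-integer program value functions. Math. Program. **71**, 127–136 (1995)
3. Blair, C.E., Jeroslow, R.G.: The value function of a mixed integer program: II. Discrete Math. **25**(1), 7–19 (1979)
4. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**(3), 251–264 (1986)
5. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. **2**(4), 451–558 (1969)
6. Klein Haneveld, W.K., Stougie, L., van der Vlerk, M.H.: Simple integer recourse models: convexity and convex approximations. Math. Program. **108**(2–3), 435–473 (2006)
7. Kryeziu, A.: Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245 (2026)
8. Ligthart, K.: Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330 (2026)
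9. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**(7), 1443–1471 (2002)
10. Romeijnders, W., Schultz, R., van der Vlerk, M.H., Klein Haneveld, W.K.: A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. SIAM J. Optim. **26**(1), 426–447 (2016)
11. Romeijnders, W., van der Vlerk, M.H., Klein Haneveld, W.K.: Total variation bounds on the expectation of periodic functions with applications to recourse approximations. Math. Program. **157**(1), 3–46 (2016)
12. van Beesten, E.R., Romeijnders, W.: Convex approximations for two-stage mixed-integer mean-risk recourse models with conditional value-at-risk. Math. Program. **181**, 473–507 (2020)
13. van Beesten, E.R., Romeijnders, W.: Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. Oper. Res. Lett. **50**(5), 541–547 (2022)
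14. van der Laan, N., Romeijnders, W.: A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. Math. Program. **190**, 761–794 (2021)
15. Walkup, D.W., Wets, R.J.B.: Lifting projections of convex polyhedra. Pac. J. Math. **28**(2), 465–475 (1969)
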